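# Optimal Joint Pricing and Inventory Control with Fixed Ordering Costs and Censored Nonparametric Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who sets prices and replenishes stock for $T$ periods, pays a fixed cost per order, and observes only sales. Regret is measured against the best dynamic policy for the true demand. Earlier guarantees for joint pricing and ordering either require fully observed demand with a parametric mean (Chen et al., 2022), or exclude fixed costs and require price-independent additive noise (Chen et al., 2024). We determine the minimax regret, up to logarithmic factors, when the entire demand distribution varies with price with smoothness $\beta\ge1$.

If a lost sale costs only its revenue, our algorithm Threshold-DP has regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$. It needs no density, concavity, or lower bound on demand, and the leading term does not depend on the ordering or holding costs. If lost sales also carry an unobserved penalty, the rate becomes $\widetilde O(T^{(2\beta+1)/(3\beta+1)})$, provided mean demand is bounded away from zero. We prove matching lower bounds for both exponents. The algorithm applies the threshold estimates of Zhang, Wang, and Luo (2026) to the Bellman operator. This is made possible by a new bound on the slope of the optimal value function.

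## 1 Introduction

A seller who pays a fixed charge for every delivery orders in batches and adjusts the price as each batch runs down. For known demand, this problem is a standard model in operations management (Chen and Simchi-Levi, 2004; Huh and Janakiraman, 2008). In practice demand must be learned, and customers who find an empty shelf leave no record.

Learning results cover any two of three features: pricing, fixed ordering costs, and censoring. Yuan et al. (2021) omit pricing, Chen et al. (2022) omit censoring, and Chen et al. (2021, 2024) omit the fixed cost. Having all three creates a new difficulty. Without a fixed cost, the seller looks for one good pair of price and stock level, and can restock to that level to test it. With a fixed cost, the seller needs a price for every stock level. Between orders, the level that censors demand is a random outcome of past decisions, and resetting it costs another delivery.

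Zhang, Wang, and Luo (2026) recently studied pricing when inventory is supplied by an adversary and perishes after one period. They write revenue as a sum of demand-tail probabilities and estimate each from all periods whose inventory exceeds its threshold. Every threshold that affects the current revenue is also observed in the current period, so the learner needs no control over censoring. A seller between two orders has the same lack of control, which suggests the following question.

> *Can a seller with fixed ordering costs learn the optimal pricing and ordering policy from sales alone, without a parametric or additive demand model, and at what rate?*

**Contributions.** We answer this question for every smoothness level $\beta\ge1$. Throughout, $\widetilde O$ hides logarithmic factors.

- In Section 3, we introduce Threshold-DP, an optimistic dynamic program built from shared threshold estimates. It has low regret whenever the optimal value functions are Lipschitz in the stock level.
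- In Section 3.1, we allow a lost-sales penalty and obtain regret $\widetilde O(T^{(2\beta+1)/(3\beta+1)})$ when mean demand is bounded away from zero (Theorem 3.3).
- In Section 3.2, we prove our main result. Without a penalty, the regret is $\widetilde O(T^{(\beta+1)/(2\beta+1)})$, even if demand vanishes at some or all prices (Theorem 3.5). The key step shows that the value function has slope $O(\log T)$ on all stock levels worth holding.
- In Appendix C, we show that both exponents are optimal (Theorem C.1). The penalty thus raises the minimax rate from $T^{2/3}$ to $T^{3/4}$ when $\beta=1$, and from $T^{3/5}$ to $T^{5/7}$ when $\beta=2$.

To our knowledge, these are the first regret bounds that combine pricing, fixed ordering costs, and censored demand.

### 1.1 Related Work

**Learning with fixed ordering costs.** Yuan et al. (2021) obtain $\widetilde O(\sqrt T)$ regret from censored demand at a fixed price. Chen et al. (2022) obtain $\widetilde O(\sqrt T)$ regret against the best $(s,S,\mathbf p)$ policy, assuming backlogging, a parametric mean, and additive noise. Our demand class is larger, and our benchmark is not restricted to a structured family of policies.

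**Joint pricing and ordering from censored sales.** Chen et al. (2021, 2024) study nonparametric mean demand with additive noise and no fixed cost. The latter paper proves a tight $T^{3/5}$ rate for twice differentiable demand and nonconcave profit, with a lost-sales penalty. Our results show when additivity matters. Without a penalty, the exponent $3/5$ survives both price-dependent noise and fixed costs. With a penalty, price-dependent noise forces $5/7$. Recent work also treats contextual demand (Han, Ding, and Zhang, 2026; Han, Liang, et al., 2026) and censored inventory control without pricing (Han, Fan, et al., 2026).

**Pricing with exogenous inventory.** Xu et al. (2026) study linear demand under adversarial inventory, and Zhang et al. (2026) give the nonparametric solution. We take from the latter the threshold decomposition, the pooling across stock levels, and the charging of each confidence radius to an observation.

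**Other techniques.** Binned polynomial regression for smooth pricing follows Wang et al. (2021). Our planner combines the episodic reduction of Wei et al. (2021) with a Lipschitz version of the span truncation of Fruit et al. (2018). Lipschitz envelopes of optimistic values also appear in Domingues et al. (2021). Agrawal and Jia (2022) bound inventory value functions by coupling. Our lower bounds combine the hidden bump of Kleinberg and Leighton (2003) with costly exploration, as in Cesa-Bianchi et al. (2023).

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|v\|_A^2=v^\top Av$. Constants in $O(\cdot)$ depend only on $\beta$.

**Problem setting.** There are $T\ge2$ periods. The maximum price and the storage capacity are normalized to one. The seller knows the fixed cost $k\ge0$, unit cost $c\in[0,1]$, holding cost $h\in(0,1]$, and lost-sales penalty $b\in[0,1]$. An order of size $q$ arrives immediately and costs $\Gamma(q)=k\mathbf 1\{q>0\}+cq$.

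Period $t$ starts with stock $x_t$, where $x_1=0$. The seller chooses a level $y_t\in[x_t,1]$ and a price $p_t\in[0,1]$. Let $\mathcal G_t$ denote the history including these choices. Given $\mathcal G_t$, demand $Y_t\in[0,1]$ has the unknown survival function $S_{p_t}(u)=\mathbb P(Y_t>u\mid\mathcal G_t)$. When $b=0$, the bound $Y_t\le1$ loses no generality.

The seller observes only $X_t=\min\{Y_t,y_t\}$ and carries over $x_{t+1}=y_t-X_t$. The profit is
$$r_t=p_tX_t-hx_{t+1}-b(Y_t-X_t)-\Gamma(y_t-x_t).$$
Expected sales are $s(p,y)=\int_0^yS_p(u)\,du$, a concave function of $y$. Mean demand is $\mu(p)=s(p,1)$.

**Assumption 2.1** (Zhang et al., 2026). For each $y$, the function $s(\cdot,y)$ is nonincreasing.

**Assumption 2.2** (Smoothness in price). Let $\beta\ge1$ be known and $d=\lceil\beta\rceil$. For some $\ell>0$, the following hold.

(a) $\int_0^1|S_p(u)-S_{p'}(u)|\,du\le\ell|p-p'|$ for all $p,p'$.

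(b) Each interval $I\subseteq[0,1]$ has a function $\omega_I$ with $\int_0^1\omega_I(u)\,du\le\ell|I|^\beta$ and the following property. Any polynomial of degree less than $d$ that interpolates $p\mapsto S_p(u)$ at $d$ distinct points of $I$ has error at most $\omega_I(u)$ on $I$.

Assumption 2.2 holds with $\beta=1$ if demand is stochastically decreasing in price and has a Lipschitz mean: take $\omega_I=S_{\inf I}-S_{\sup I}$. In general, Newton's formula bounds the interpolation error by $|I|^{d-1}$ times the oscillation of $\partial_p^{d-1}S_p(u)$ on $I$. The assumption therefore holds if the maps $p\mapsto S_p(u)$ have uniformly bounded $\beta$-Hölder norms. It also holds with $\beta=2$ for a $C^2$ mean plus additive noise whose density has bounded variation.

**Goal.** Let $\mathrm{OPT}_T$ be the supremum of $\mathbb E\sum_tr_t$ over all nonanticipating policies that know the demand laws. We minimize
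$$\mathrm{Reg}_T=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^Tr_t.$$

### 2.1 Relation to the adversarial-inventory model of Zhang et al. (2026)

In their model, the benchmark faces the learner's inventories and optimizes each period separately. Rounding a price down then loses little, so Assumption 2.1 suffices. Our benchmark generates its own stock path, and a slightly lower price may sell units that it would have kept. Some regularity beyond monotonicity is therefore necessary.

**Proposition 2.3.** Let $k=1/2$, $h=1/4$, and $b=c=0$. Every algorithm has regret at least $0.02\lfloor T/2\rfloor$ on some deterministic nonincreasing demand curve.

The proof is in Appendix A.

## 3 Algorithm

We first give an optimistic planning framework. Sections 3.1 and 3.2 then supply its inputs.

**Thresholds in the Bellman operator.** Let $V$ be a Lipschitz continuation value, $Y$ the demand at price $p$, and $X=\min\{Y,y\}$. The layer-cake identity gives
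$$
\begin{aligned}
Q(y,p;V)&\triangleq\mathbb E\big[pX-h(y-X)-b(Y-X)+V(y-X)\big]\\
&=V(y)-hy-b\mu(p)+\int_0^y\big(p+h+b-V'(y-u)\big)S_p(u)\,du.
\end{aligned}\tag{1}
$$
Apart from $b\mu(p)$, this expression involves only thresholds that are observed at stock level $y$.

Set $i_0=\lceil\log_2T\rceil$, $J=4^{i_0}$, $\Delta=1/J$, $u_j=j\Delta$, and $\mathcal X=\{u_0,\dots,u_J\}$. Functions on this grid are extended by linear interpolation. For such a function $V$ and $y\in\mathcal X$, Eq. (1) becomes
$$Q(y,p;V)=V(y)-hy-b\mu(p)+\Delta\sum_{j\in[J]:\,u_j\le y}a_j\bar S_j(p),\tag{2}$$
where
$$\bar S_j(p)=\frac1\Delta\int_{u_{j-1}}^{u_j}S_p(u)\,du,\qquad a_j=p+h+b-\frac{V(y-u_{j-1})-V(y-u_j)}{\Delta}.$$
For a positive stock cap $D\in\mathcal X$, define $V_0^D=0$ and, for $x\in\mathcal X\cap[0,D]$,
$$V_n^D(x)=\max_{y\in\mathcal X\cap[x,D],\ p\in\mathcal X}\big\{-\Gamma(y-x)+Q(y,p;V_{n-1}^D)\big\}.\tag{3}$$

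**Lemma 3.1.** Under Assumption 2.2, $\mathrm{OPT}_T\le V_T^1(0)+4(1+\ell)$.

**Shared estimates.** Partition the prices into intervals $I_1,\dots,I_K$ of length $1/K$. The *nodes* of $I_m$ are the midpoints of its $d$ equal subintervals. For $p\in I_m$, let $\phi(p)\in\mathbb R^d$ list the Lagrange basis polynomials of these nodes. Each coordinate is at most $d^{d-1}$ in absolute value.

Period $t$ is *eligible* for $(m,j)$ if $p_t\in I_m$ and $y_t\ge u_j$. In that case, censoring does not affect
$$Z_{t,j}=\min\{1,(X_t-u_{j-1})_+/\Delta\},$$
so its conditional mean is $\bar S_j(p_t)$. Let $L=d\log(1+d^{2d}T)+\log(KJT)$. With sums over the eligible periods, define for $p\in I_m$
$$
\begin{gathered}
A_{m,j}=\mathrm{Id}+\sum_t\phi(p_t)\phi(p_t)^\top,\qquad C_j(p)=\min\big\{1,\,2\sqrt L\,\|\phi(p)\|_{A_{m,j}^{-1}}\big\},\\
\widehat S_j(p)=\operatorname{clip}_{[0,1]}\Big(\phi(p)^\top A_{m,j}^{-1}\sum_t\phi(p_t)Z_{t,j}\Big).
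\end{gathered}
$$
Given an estimate $\widehat\mu$ of $\mu$, the optimistic version of Eq. (2) is
$$\widehat Q(y,p;V)=V(y)-hy-b\widehat\mu(p)+\Delta\sum_{j\in[J]:\,u_j\le y}\big(a_j\widehat S_j(p)+|a_j|C_j(p)\big).$$
Its accuracy depends on the slope of $V$, so the planner limits that slope after each update.

> **Algorithm 1: Threshold-DP**
>
> **Input:** cap $D$, slope bound $\Lambda\ge3$, integer $K\le T$, estimate $\widehat\mu$.
>
> Split the remaining periods into epochs of length $H=\lceil\sqrt{T/K}\rceil$, the last possibly shorter. In each epoch:
>
> 1. Compute $\widehat S_j$ and $C_j$ from the earlier epochs.
> 2. Set $U_0=0$. For $n\in[H]$ and $x\in\mathcal X\cap[0,D]$, compute
> $$\widetilde U_n(x)=\max_{y\in\mathcal X\cap[x,D],\ p\in\mathcal X}\big\{-\Gamma(y-x)+\widehat Q(y,p;U_{n-1})\big\},$$
> $$U_n(x)=\min_{z\in\mathcal X\cap[0,D]}\big\{\widetilde U_n(z)+\Lambda|x-z|\big\}.$$
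> 3. When $n$ periods remain in the epoch, round $x_t$ down to $\tilde x_t\in\mathcal X$. Let $(\tilde y_t,p_t)$ attain $\widetilde U_n(\tilde x_t)$. Use stock level $y_t=\max\{x_t,\tilde y_t\}$ and price $p_t$.

Here $U_n$ is the largest $\Lambda$-Lipschitz function below $\widetilde U_n$. For fixed $\beta$, the running time is polynomial in $T$; we have not optimized its degree.

**Lemma 3.2.** Suppose Assumption 2.2 holds and every $V_n^D$ is $\Lambda$-Lipschitz. If Algorithm 1 starts after $T_0<T$ periods with stock at most $D$, then, conditionally on those periods,
$$V_T^D(0)-\mathbb E\sum_{t>T_0}r_t\le T_0+37\Lambda L\sqrt{KT}+4\Lambda\ell TK^{-\beta}+2bT\|\widehat\mu-\mu\|_\infty.$$

The number of thresholds enters only through $L$, which is why the grid can be so fine. Both lemmas are proved in Appendix B.1.

### 3.1 Warm-Up: a lost-sales penalty and $\widetilde O(T^{(2\beta+1)/(3\beta+1)})$ regret

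Suppose that $\mu(p)\ge\mu_0$ at every price, for a known $\mu_0>0$. An extra unit of stock then leaves within $2/\mu_0$ periods on average, which bounds the slope of the value function.

The penalty term $b\mu(p)$ involves thresholds above the stock level, so we estimate it separately. Let $K=\lceil T^{1/(3\beta+1)}\rceil$. Post each of the $dK$ nodes for $n_1=\lceil K^{2\beta}\rceil$ periods at stock level one. On each bin, let $\widehat\mu$ be the polynomial interpolating the average sales at its nodes. Then run Algorithm 1 with $D=1$ and $\Lambda=4/\mu_0$.

**Theorem 3.3.** Suppose Assumption 2.2 holds and $\inf_p\mu(p)\ge\mu_0$. For every $b\in[0,1]$, this procedure satisfies
$$\mathrm{Reg}_T=O\Big((1+k+\ell)\,\mu_0^{-1}\,T^{\frac{2\beta+1}{3\beta+1}}\log T\Big).$$

The proof is in Appendix B.2.

### 3.2 Threshold-DP with $\widetilde O(T^{(\beta+1)/(2\beta+1)})$ regret

Now let $b=0$. Every threshold in Eq. (2) is observed, so there is no need to estimate $\mu$. We also remove the lower bound on demand.

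**Why the warm-up argument does not apply.** If demand is zero, an extra unit costs $hT$ to hold. The value function then has slope of order $T$, and a single large order causes linear regret. Even if demand is high at low prices, an optimal policy may use prices at which an extra unit sells very slowly.

**Our approach: a learned stock cap.** The next lemma handles both problems through the fraction of stock that sells at price zero.

**Lemma 3.4.** Suppose $b=0$ and Assumption 2.1 holds. Let $D\in\mathcal X$ be positive.

(a) If $s(0,D)<hD/4$, then $V_T^D(0)=V_T^1(0)$.

(b) If $s(0,D)\ge hD/32$, then every $V_n^D$ is $(125\log_2J)$-Lipschitz.

Part (b) holds because an optimal policy cannot spend much more on holding stock than the stock is worth. It must halve its stock or reorder within $O(1/h)$ periods on average. An extra unit therefore accumulates holding cost $O(1)$ per halving.

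The two conditions overlap, so a short search finds a cap that is harmless and gives a small slope. Start with $D=2^{-i_0}$. To *test* $D$, order up to $D$ and post price zero for $n_0=\lceil96h^{-1}\log T\rceil$ periods. The test passes if average sales are at least $hD/8$. Double $D$ after each pass, stopping at the first failure or after testing $D=1$.

If the very first test fails, never order again. Otherwise, run Algorithm 1 with the last tested $D$ and
$$\Lambda=125\log_2J,\qquad K=\lceil T^{1/(2\beta+1)}\rceil,\qquad\widehat\mu=0.$$

**Theorem 3.5.** Suppose $b=0$ and Assumptions 2.1 and 2.2 hold. This procedure satisfies
$$\mathrm{Reg}_T=O\Big((1+\ell)\,T^{\frac{\beta+1}{2\beta+1}}\log^2T+\frac{1+k}{h}\log^2T\Big).$$

The proof is in Appendix B.3. Theorem C.1 shows that neither this exponent nor that of Theorem 3.3 can be improved. We leave open whether Theorem 3.3 needs its lower bound on demand, and what the rate is for additive noise with both a penalty and a fixed cost.

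## A Detailed Comparison with Zhang et al. (2026)

*Proof of Proposition 2.3.* Draw $\theta$ uniformly from $[0.49,0.5]$. Let demand be $1$ for $p<\theta$, $7/8$ for $p=\theta$, and $1/8$ for $p>\theta$. A seller who knows $\theta$ can order one unit, post $\theta$, and then post $1$. Every two periods, this earns
$$\tfrac78\theta+\tfrac18-\tfrac1{32}-\tfrac12\ge0.02.$$

Fix the learner's random seed. Until it posts $\theta$, its history is determined by which of its prices were below $\theta$. These histories generate finitely many candidate prices, so almost surely it never posts $\theta$.

Attribute sales to orders first-in, first-out. A unit sold at price $p$ after waiting $i$ periods nets $p-i/4$, and an unsold unit nets at most zero. If the price is below $\theta$ when an order arrives, that order nets at most $1/2$. Otherwise, a unit nets more than $1/4$ only if it sells at a price above $\theta$ at age $0$, $1$, or $2$. At most $1/8$ sells in this way at each age. The order then nets at most
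$$\tfrac14+\tfrac18\big(\tfrac34+\tfrac12+\tfrac14\big)<\tfrac12.$$
No order nets more than its fixed cost, so the learner's profit is at most zero. Averaging over $\theta$ proves the claim. ∎

## B Omitted Details in Section 3

By Eq. (2), the recursion (3) describes a finite *grid problem*. Its demand takes values in $\mathcal X$ and is at least $u_j$ with probability $\bar S_j(p)$. Its expected sales at $y\in\mathcal X$ equal $s(p,y)$, and every order has size at least $\Delta$.

Several proofs compare two sellers in this problem. The *leader* follows an optimal Markov policy. The *imitator* starts elsewhere and simulates the leader, using the same demand whenever their prices agree. Past demands and extra randomness cannot improve on dynamic programming. The imitator's expected profit is therefore at most the optimal value of its starting state.

### B.1 The planning framework

We prove Lemmas 3.1 and 3.2 first, followed by their three supporting lemmas.

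*Proof of Lemma 3.1.* Write $V_n=V_n^1$. By Lemma B.1, $V_n$ is $T$-Lipschitz for $n\le T$. The first line of Eq. (1) shows that $Q(y,p;V_n)$ is $2T$-Lipschitz in $y$. The second line and Assumption 2.2(a) show that it is $(1+3T\ell)$-Lipschitz in $p$.

Take any $x\le y$ and $p$, and round all three down to the grid. Then $\Gamma(\tilde y-\tilde x)\le\Gamma(y-x)+\Delta$ and $V_n(\tilde x)\le V_n(x)+T\Delta$. Eq. (3) gives
$$-\Gamma(y-x)+Q(y,p;V_{n-1})\le V_n(x)+4(1+\ell)T\Delta.$$
Apply this along any policy and telescope in expectation. The claim follows from $\Delta\le T^{-2}$. ∎

*Proof of Lemma 3.2.* Write $V_n=V_n^D$, and let $\mathcal E$ be the event of Lemma B.2. Define
$$B(y,p)=\Delta\sum_{j\in[J]:\,u_j\le y}C_j(p),\qquad\varepsilon=2\Lambda\big(\ell K^{-\beta}+\mathbf 1\{\mathcal E^c\}\big)+b\|\widehat\mu-\mu\|_\infty.$$
For a $\Lambda$-Lipschitz grid function $U$, we have $|a_j|\le\Lambda+3\le2\Lambda$. Use Lemma B.2 on $\mathcal E$, and $|\widehat S_j-\bar S_j|\le1$ off it. On every sample path,
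$$-\varepsilon\le\widehat Q(y,p;U)-Q(y,p;U)\le4\Lambda B(y,p)+\varepsilon.\tag{4}$$

We claim that $U_n\ge V_n-n\varepsilon$. This holds for $n=0$. If it holds for $n-1$, then Eq. (4) and the monotonicity of $Q$ in its last argument give $\widetilde U_n\ge V_n-n\varepsilon$. The right side is $\Lambda$-Lipschitz, so it also lies below $U_n$.

Now consider a period with $n$ periods left in its epoch, and put $B_t=B(\tilde y_t,p_t)$. By construction, $0\le y_t-\tilde y_t<\Delta$ and $\Gamma(y_t-x_t)\le\Gamma(\tilde y_t-\tilde x_t)$. Also, $Q(\cdot,p;U_{n-1})$ is $2\Lambda$-Lipschitz. Since $U_n\le\widetilde U_n$, Eq. (4) yields
$$
\begin{aligned}
U_n(x_t)&\le-\Gamma(\tilde y_t-\tilde x_t)+\widehat Q(\tilde y_t,p_t;U_{n-1})+\Lambda\Delta\\
&\le\mathbb E\big[r_t+U_{n-1}(x_{t+1})\mid\mathcal G_t\big]+4\Lambda B_t+\varepsilon+3\Lambda\Delta.
\end{aligned}\tag{5}
$$

If epoch $e$ has length $H_e$ and starts with stock $x$, then
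$$U_{H_e}(x)\ge V_{H_e}(x)-H_e\varepsilon\ge\max V_{H_e}-\Lambda-H_e\varepsilon.$$
Eq. (3) implies $\max V_{n+n'}\le\max V_n+\max V_{n'}$ and $\max V_{T_0}\le T_0$. Hence $V_T(0)\le T_0+\sum_e\max V_{H_e}$.

There are at most $2\sqrt{KT}$ epochs. Taking expectations in Eq. (5) and telescoping within each epoch gives
$$V_T(0)-\mathbb E\sum_{t>T_0}r_t\le T_0+2\Lambda\sqrt{KT}+4\Lambda\,\mathbb E\sum_tB_t+2T\,\mathbb E\varepsilon+3\Lambda.$$
Lemma B.3 and $\mathbb P(\mathcal E^c)\le1/T$ finish the proof. ∎

**Lemma B.1.** For every cap $D$ and grid point $x<D$,
$$-hn\Delta\le V_n^D(x+\Delta)-V_n^D(x)\le2\Delta.$$
If $\inf_p\mu(p)\ge\mu_0$, the difference is also at least $-2\Delta/\mu_0$.

*Proof.* In both directions, the imitator copies the leader's prices and waits for the leader's first order. It then moves to the same level and copies the leader thereafter.

Suppose the imitator starts with $\Delta$ less stock. Its holding cost is no larger. At worst, it either misses sales of $\Delta$, losing at most $(1+b)\Delta$, or buys an additional $\Delta$ at cost $c\Delta$. This gives the upper bound.

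Suppose it starts with $\Delta$ more. It sells at least as much, and can match the first order at no greater cost because that order has size at least $\Delta$. It pays at most $h\Delta$ more per period, which gives the first lower bound.

The extra payments stop once cumulative demand reaches one, and cumulative demand is then at most two. If each period has mean demand at least $\mu_0$, optional stopping bounds the expected number of payments by $2/\mu_0$. ∎

**Lemma B.2.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for every epoch and price,
$$\Delta\sum_{j=1}^J\big(|\widehat S_j(p)-\bar S_j(p)|-C_j(p)\big)_+\le\ell K^{-\beta}.$$

*Proof.* Fix $(m,j)$ and write $A=A_{m,j}$. All sums over $t$ run over eligible periods. Let $v\in[0,1]^d$ list the values of $\bar S_j$ at the nodes of $I_m$, and set
$$\theta=A^{-1}\Big(v+\sum_t\phi(p_t)\bar S_j(p_t)\Big).$$
The map $\phi$ sends the nodes to the standard basis. Thus $\phi^\top\theta$ is the least-squares fit to the exact values of $\bar S_j$ at the nodes and the eligible prices. By Lemma D.2, it is a convex combination of interpolants at $d$ distinct points of $I_m$. Interpolation commutes with averaging over $u$, so Assumption 2.2(b) gives
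$$|\phi(p)^\top\theta-\bar S_j(p)|\le\frac1\Delta\int_{u_{j-1}}^{u_j}\omega_{I_m}(u)\,du\qquad(p\in I_m).\tag{6}$$

Let $\eta_t=Z_{t,j}-\bar S_j(p_t)$. Eligibility is $\mathcal G_t$-measurable. In an eligible period, $\eta_t$ has conditional mean zero and lies in an interval of length one. Moreover, $\log\det A\le d\log(1+d^{2d}T)$. Apply Lemma D.1 with $\delta=1/(KJT)$ and take a union bound. This gives an event $\mathcal E$ on which $\|\sum_t\eta_t\phi(p_t)\|_{A^{-1}}\le\sqrt L$ for all pairs and epochs.

Since $\|v\|_{A^{-1}}\le\sqrt d\le\sqrt L$, the unclipped estimate differs from $\phi(p)^\top\theta$ by
$$\Big|\phi(p)^\top A^{-1}\Big(\sum_t\eta_t\phi(p_t)-v\Big)\Big|\le2\sqrt L\,\|\phi(p)\|_{A^{-1}}.$$
Clipping cannot increase the error and makes it at most one. So $|\widehat S_j(p)-\bar S_j(p)|$ exceeds $C_j(p)$ by at most the right side of Eq. (6). Sum over $j$. ∎

**Lemma B.3.** On every sample path, $\sum_tB_t\le7L\sqrt{KT}$.

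*Proof.* A radius for $(m,j)$ appears in $B_t$ exactly when period $t$ is eligible for $(m,j)$. Let $N_{m,j}$ count these periods.

Since $\log\det A_{m,j}\le L$, the determinant more than doubles in at most $2L$ epochs. The radii in those epochs sum to at most $2LH$.

In any other epoch, let $A$ be the initial matrix, and let $A^-$ and $A^+$ be the matrices just before and after adding period $t$. Then $A\preceq A^+\preceq2A$, so
$$\|\phi(p_t)\|_{A^{-1}}^2\le2\|\phi(p_t)\|_{(A^+)^{-1}}^2=2\Big(1-\frac{\det A^-}{\det A^+}\Big)\le2\log\frac{\det A^+}{\det A^-}.$$
These terms sum to at most $2L$. By Cauchy–Schwarz, the corresponding radii sum to at most $3L\sqrt{N_{m,j}}$.

Finally, $\sum_mN_{m,j}\le T$, $J\Delta=1$, and $H\le2\sqrt{T/K}$. Therefore
$$\sum_tB_t\le\Delta\sum_{j=1}^J\sum_{m=1}^K\big(2LH+3L\sqrt{N_{m,j}}\big)\le7L\sqrt{KT}.\qquad∎$$

### B.2 Proof of Theorem 3.3

Every period's profit lies in $[-(k+3),1]$. Exploration takes $T_0=dKn_1=O(T^{(2\beta+1)/(3\beta+1)})$ periods, so the claim is immediate if $T_0\ge T$.

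Otherwise, all exploration samples are uncensored. Integrating Assumption 2.2(b) over $u$ bounds the interpolation bias for $\mu$ by $\ell K^{-\beta}$. The standard maximal inequality for $dK$ averages of $[0,1]$-valued samples then gives
$$\mathbb E\|\widehat\mu-\mu\|_\infty\le\ell K^{-\beta}+d^d\sqrt{\frac{\log(2dK)}{2n_1}}=O\big((\ell+\sqrt{\log T})K^{-\beta}\big).$$

By Lemma B.1, every $V_n^1$ is $(4/\mu_0)$-Lipschitz. Lemmas 3.1 and 3.2 yield
$$\mathrm{Reg}_T\le(k+4)T_0+O\Big(\mu_0^{-1}\big(\sqrt{KT}+(1+\ell)TK^{-\beta}\big)\log T\Big).$$
Both $\sqrt{KT}$ and $TK^{-\beta}$ are $O(T^{(2\beta+1)/(3\beta+1)})$. ∎

### B.3 Proof of Theorem 3.5

The search takes $T_0\le(i_0+1)n_0=O(h^{-1}\log^2T)$ periods. We may assume $(i_0+1)n_0<T$, since otherwise the trivial bound $(k+4)T$ suffices.

Consider one test. If $s(0,D)\ge hD/4$, the multiplicative Chernoff bound shows that it fails with probability at most $e^{-n_0h/32}$. If $s(0,D)\le hD/16$, it passes with probability at most $e^{-n_0h/48}$. Both are at most $T^{-2}$, and there are at most $T$ tests. These errors contribute at most $k+4$ to regret. Suppose that none occurs.

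The last tested cap has $D=1$ or $s(0,D)<hD/4$. Lemmas 3.1 and 3.4(a) give
$$\mathrm{OPT}_T\le V_T^D(0)+4(1+\ell).$$
If the first test fails, then $D\le1/T$. In that case $V_T^D(0)\le1$, and the learner's later holding cost is at most one. The claimed bound follows.

Otherwise, the test at $D$ or at $D/2$ passed, so $s(0,D)\ge hD/32$. Lemma 3.4(b) allows us to apply Lemma 3.2. Conditionally on the search, regret is at most
$$(k+4)T_0+4(1+\ell)+37\Lambda L\sqrt{KT}+4\Lambda\ell TK^{-\beta}.$$
Substituting $K$ and using $\Lambda,L=O(\log T)$ proves the theorem. ∎

It remains to prove the structural lemma.

*Proof of Lemma 3.4(a).* We show that the leader in the problem with cap one never orders up to a level above $D$. Suppose it orders up to $y>D$. Then $y\ge2\Delta$, and concavity gives $s(0,y)<hy/4$.

From the same state, let the imitator move to $y-\Delta$. It copies prices and matches the leader's level at the next order. It saves at least $c\Delta$ now and pays at most $c\Delta$ more then.

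Let $\nu\ge1$ count the periods, starting with the current one, that precede the leader's next order and in which the leader offers stock at least $y/2$. Let $E$ be the event that one of these periods ends with stock below $y/2$.

Whether a period is counted is known before its demand. By Assumption 2.1, its expected sales are at most $s(0,y)$. Thus
$$\tfrac y2\,\mathbb P(E)\le s(0,y)\,\mathbb E\nu,\qquad\text{and so}\qquad\mathbb P(E)<\tfrac h2\,\mathbb E\nu.$$

At least $\nu-\mathbf 1\{E\}$ of these periods end with positive stock for the leader, and the imitator saves $h\Delta$ in each. The imitator loses revenue only if the leader sells out before reordering. That implies $E$, and the total loss is at most $\Delta$. The imitator's expected advantage is therefore at least
$$\Delta\big(h\,\mathbb E\nu-(1+h)\mathbb P(E)\big)>0,$$
which contradicts optimality. ∎

*Proof of Lemma 3.4(b).* Write $V_n=V_n^D$. By concavity, $hz\le32s(0,z)$ for all $z\le D$.

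**Step 1: initial stock is never very harmful.** We show that
$$V_n(x)\ge V_n(0)-33x.\tag{7}$$
The leader starts empty and the imitator starts with $x$. While its stock $z$ exceeds the leader's level after ordering, the imitator orders nothing and posts price zero. In the first period when this fails, it moves to the leader's level and copies the leader thereafter.

That single order is no larger than the total the leader has ordered so far. Since $\Gamma$ is nondecreasing and subadditive, the imitator pays no more for orders.

In each earlier period, the leader's expected revenue is at most $s(0,z)$ by Assumption 2.1. The imitator's holding cost is at most $hz\le32s(0,z)$. The quantity $s(0,z)$ is the imitator's own expected sale, and its sales in these periods total at most $x$. This proves Eq. (7).

**Step 2: the leader pays little for holding.** Call the periods before the leader's first order *waiting periods*. Let $G_n(x)$ be its expected holding cost in these periods when it starts with $x$.

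An imitator that starts empty can wait and then match the first order. It avoids all of this holding cost. For each initial unit, it either forgoes revenue at most one or pays at most $c\le1$ to replace it. Hence $V_n(0)\ge V_n(x)-x+G_n(x)$. Together with Eq. (7),
$$G_n(x)\le34x\qquad\text{for all }n\text{ and }x.\tag{8}$$

**Step 3: the leader soon sells out or reorders.** Fix $i\in\{0,\dots,\log_2J\}$. Consider the first waiting period, if any, that ends with stock in $[2^i\Delta,2^{i+1}\Delta)$.

By the Markov property and Eq. (8), the expected holding cost in later waiting periods is at most $68\cdot2^i\Delta$. Each later period that ends in the same range costs at least $h2^i\Delta$. So at most $1+68/h\le69/h$ waiting periods end in this range in expectation.

Summing over $i$, the expected number of waiting periods that end with positive stock is at most
$$69(1+\log_2J)/h.\tag{9}$$

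**Step 4: the cost of one extra grid unit.** Let the leader start with $x$ and the imitator with $x+\Delta$. The imitator copies prices until the leader orders or has no stock. Until then it sells at least as much and pays at most $h\Delta$ more per period. The expected number of these periods exceeds the bound (9) by at most one.

If the leader orders, the imitator matches its level at no greater cost. If the leader has no stock, the imitator holds at most $\Delta$ and continues optimally. By Eq. (7), it then loses at most $33\Delta$. Therefore
$$V_n(x)-V_n(x+\Delta)\le\big(69(1+\log_2J)+h+33\big)\Delta\le125\Delta\log_2J,$$
using $\log_2J\ge2$. Lemma B.1 bounds the slope in the other direction. ∎

## C Lower Bound

The next theorem matches both upper bounds, including for positive fixed costs. Some restriction on $k$ is needed, because never ordering is optimal when $k$ is large.

**Theorem C.1.** Fix $\beta\ge1$ and costs with $4k+c\le h/4$. There are constants $\ell,c_0>0$, depending only on $\beta$ and the costs, with the following property. For all sufficiently large $T$ and every algorithm, some instance satisfies Assumptions 2.1 and 2.2, has $\inf_p\mu(p)\ge1/32$, and gives
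$$\mathrm{Reg}_T\ge\begin{cases}c_0\,T^{(\beta+1)/(2\beta+1)},&b=0,\\ c_0\,T^{(2\beta+1)/(3\beta+1)},&b>0.\end{cases}$$

*Proof.* All constants in this proof may depend on $\beta$ and the costs.

**Instances.** Let $\kappa=4k+c$ and $\lambda=h/12$. For nonincreasing functions with $1\ge g\ge\lambda\ge f\ge0$, define
$$S_p(u)=\begin{cases}g(p),&0\le u<1/4,\\ \lambda,&1/4\le u<1/2,\\ f(p),&1/2\le u<1.\end{cases}$$
Demand takes values in $\{0,1/4,1/2,1\}$ and satisfies Assumption 2.1.

Fix a smooth nondecreasing $\chi$ on $[0,1]$ with $\chi(p)\ge\max\{p,0.6\}$ and $\chi(p)=p$ for $p\ge3/4$. Instance $0$ uses
$$f_0(p)=\lambda\Big(1-\frac p2\Big),\qquad g_0(p)=\frac{h+1/8+2bf_0(\chi(p))}{\chi(p)+h-\kappa}.$$
Then $1/8\le g_0<1$. On $[3/4,1]$, both functions have strictly negative derivatives, and all four demand probabilities are bounded away from zero.

Split $[3/4,1]$ into $M$ intervals $I'_1,\dots,I'_M$ of width $w=1/(4M)$. Fix a smooth nonnegative bump supported in $(0,1)$ with maximum one. Let $\psi_i$ be its rescaling to $I'_i$, with height $\epsilon=c_1w^\beta$. Instance $i$ uses
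$$(g,f)=(g_0+\psi_i,\ f_0)\ \text{ if }b=0,\qquad(g,f)=(g_0,\ f_0-\psi_i)\ \text{ if }b>0.$$

Since $\beta\ge1$, a small constant $c_1$ preserves monotonicity and keeps the four probabilities bounded away from zero on $[3/4,1]$. The $\beta$-Hölder norms are bounded uniformly in $M$, so Assumption 2.2 holds. Also, $\mu\ge g/4\ge1/32$.

**Reduction to one-period profit.** Set $W(x)=\kappa\min\{x,1/4\}$ and $R(p,y)=Q(y,p;W)-W(y)$. For $y\ge x$, we have $W(y)-W(x)\le\Gamma(y-x)$. Telescoping gives, for every policy,
$$\mathbb E\sum_tr_t\le\mathbb E\sum_tR(p_t,y_t).$$
The policy that always uses $(p,1/4)$ keeps $x_t\in\{0,1/4\}$, where $W(1/4)-W(x_t)=\Gamma(1/4-x_t)$. It therefore earns at least $TR(p,1/4)-1$.

By Eq. (1),
$$R(p,1/4)=\tfrac14\big[(p+h-\kappa)g(p)-h\big]-\tfrac14b\lambda-\tfrac12bf(p).$$
In instance $0$, this is at most $R_0=1/32-b\lambda/4>0$, with equality on $[3/4,1]$. Instance $i$ raises it only on $I'_i$. The largest increase is $\delta=\epsilon/4$ if $b=0$, and $\delta=b\epsilon/2$ if $b>0$.

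In every instance, $R(p,\cdot)$ is affine on $[0,1/4]$ and $R(p,0)\le0$. Beyond $1/4$, its derivative is at most $3\lambda-h+\kappa\le-h/2$.

Let $N_i$ count the periods with $p_t\in I'_i$, and let $N^+$ count those with $y_t>1/2$. The preceding facts give
$$\mathrm{Reg}_T^{(i)}\ge\delta(T-\mathbb E_iN_i)-1,\qquad\mathrm{Reg}_T^{(0)}\ge\tfrac h8\,\mathbb E_0N^+-1.\tag{10}$$

**Information.** The KL divergence between one sales observation under instances $0$ and $i$ is at most $c_2\epsilon^2$. It is zero unless $p_t\in I'_i$. When $b>0$, it is also zero unless $y_t>1/2$, since otherwise the law of sales does not depend on $f$.

Put $n=T$ if $b=0$, and $n=\mathbb E_0N^+$ if $b>0$. The chain rule, Pinsker's inequality, and Cauchy–Schwarz give
$$\frac1M\sum_{i=1}^M\mathbb E_iN_i\le\frac TM+T\sqrt{\frac{c_2\epsilon^2n}{2M}}.\tag{11}$$

If $b=0$, choose $M=\lceil c_3T^{1/(2\beta+1)}\rceil$ for a large constant $c_3$. The right side of Eq. (11) is at most $T/2$. By Eq. (10), some instance has regret at least $\delta T/2-1$, which has the required order.

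If $b>0$, choose $M=\lceil c_3T^{1/(3\beta+1)}\rceil$. If $n>\delta T$, instance $0$ has regret at least $h\delta T/8-1$. Otherwise, $\epsilon^2n/M$ is at most a constant times $TM^{-(3\beta+1)}$. For large $c_3$, the right side of Eq. (11) is again at most $T/2$, so some instance has regret at least $\delta T/2-1$. In both cases $\delta T$ has order $T^{(2\beta+1)/(3\beta+1)}$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_t\in\mathbb R^d$ be predictable, and let $\eta_t$ be adapted and conditionally $\tfrac12$-sub-Gaussian. Set $A_t=\mathrm{Id}+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}\eta_s\phi_s\Big\|_{A_t^{-1}}^2\le\frac12\log\frac{\sqrt{\det A_t}}{\delta}.$$

**Lemma D.2** (Jacobi's identity; see Ben-Tal and Teboulle, 1990). Let $\Phi\in\mathbb R^{n\times d}$ have rank $d$, and let $f\in\mathbb R^n$. Then
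$$(\Phi^\top\Phi)^{-1}\Phi^\top f=\sum_R\frac{\det(\Phi_R)^2}{\det(\Phi^\top\Phi)}\,\Phi_R^{-1}f_R,$$
where $R$ ranges over the sets of $d$ rows for which $\Phi_R$ is invertible. The weights sum to one.
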